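# INFINITE ENVELOPE-LIKE EFFECTS AND THE SCOPE OF ASYMPTOTIC KARUSH–KUHN–TUCKER CONDITIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical second-order optimality conditions give no information in a critical direction for which the second-order contingent set of the constraint cone is empty. We ask whether a suitable choice of the cone can prevent this. Let $Z$ be a Banach space not containing $c_0$. We prove that $Z$ has a normal solid cone $D$ such that $D\times D$ has a nonempty second-order contingent set at every point and in every tangent direction if and only if $Z$ has an equivalent norm with modulus of smoothness of power type 2. No smoothness or derivability of $D$ is assumed. In a non-Asplund space, every normal solid cone itself has an empty second-order contingent set. We also determine the pointed solid cones for which the multiplier rule in terms of generalized asymptotic contingent epiderivatives is valid. An application to dual cones characterizes Hilbert spaces up to isomorphism.

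**Mathematics Subject Classification.** 90C46, 90C48, 49J53, 46B03.

*Keywords.* Second-order contingent set, asymptotic contingent epiderivative, envelope-like effect, Karush–Kuhn–Tucker multiplier, renorming.

## 1. INTRODUCTION

A second-order Karush–Kuhn–Tucker (KKT) condition for a constraint $G(x)\in -D$ contains, besides the Hessian of the Lagrangian, a term measuring the curvature of the cone $D$. This is the envelope-like effect of Kawasaki [11]. The term was expressed through second-order tangent sets in [2, 4], and extended to nonconvex sets in [7]. For set-valued problems, the corresponding tools are the second-order contingent epiderivatives of [10].

All these conditions are void when the second-order contingent set $T^2$ is empty. To treat this case, Penot [16] introduced the asymptotic second-order tangent cone. It has since been used by Khan and Tammer [13] and by Ouyang, Ye and Zhang [15]. Tung [20] built a generalized epiderivative on it and stated a KKT rule, with no envelope term, for every closed convex cone with nonempty interior in a Banach space. Another way around empty tangent sets is the curvature functional of Christof and Wachsmuth [3].

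It is natural to ask whether emptiness of $T^2$ is a defect of particular cones or is forced by the space. The closest results known to us come from renorming theory. Call a space *2-smoothable* if it has an equivalent norm with modulus of smoothness of power type 2. Fabian, Whitfield and Zizler [6] proved that a space without $c_0$ is 2-smoothable if its norm has a locally Lipschitz derivative. Deville, Godefroy and Zizler [5] obtained this conclusion from pointwise quadratic smoothness under the Radon–Nikodým property. Godefroy, Montesinos and Zizler [9] showed that a strongly subdifferentiable norm forces the space to be Asplund.

These theorems do not answer our question. Constraint cones have corners, possibly of infinite dimension. Moreover, $T^2\ne\emptyset$ gives a quadratic estimate only along one sequence of step sizes, which depends on the point and the direction. To prove that $T^2$ is empty, one must violate that estimate at *all* small step sizes.

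Our results for normal solid cones are as follows.

- In a non-Asplund space, every such cone has an empty second-order contingent set (Theorem 3.1).
- Suppose that each of $Z_1,Z_2$ has a closed subspace which does not contain $c_0$ and is not 2-smoothable. Then $D_1\times D_2$ has an empty second-order contingent set for all such cones $D_i\subseteq Z_i$ (Theorem 3.7). This is the main result.
- Consequently, a space without $c_0$ has such a cone for which systems of two inequalities always have a finite envelope-like effect if and only if it is 2-smoothable (Theorem 4.6).

We do not know whether one inequality suffices in the last two statements.

We also show that, for a pointed solid cone, the rule of [20] holds exactly when tangent rays have quadratic contact with the cone (Theorem 4.1). In particular, Theorems 4.2 and 4.3 of [20] need an additional hypothesis, even in $\mathbb R^3$.

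Several ideas in the proofs are borrowed. Theorem 3.1 starts from the James–Simons construction [18], used as in [8, 9]. The use of series to exploit the absence of $c_0$ follows [6]. The category argument is modelled on Talagrand's description of meager filters [19].

Section 2 fixes the notation. Section 3 constructs empty second-order contingent sets. Section 4 treats multiplier rules, and Section 5 treats dual cones.

## 2. PRELIMINARIES

All spaces are nonzero real Banach spaces. We write $d(z,M)$ for the distance from $z$ to $M$, and $T(M,z)$ for the contingent cone. "Containing $c_0$" means having a subspace isomorphic to $c_0$. A space is *Asplund* if its separable subspaces have separable duals. It is 2-smoothable if some equivalent norm satisfies $|x+y|+|x-y|\le 2+c|y|^2$ whenever $|x|=1$.

Positive sequences $(t_n,s_n)$ are called *admissible* if $t_n\to0$, $s_n/t_n\to0$ and $t_n^2/s_n\to0$. In the notation of [16, 20], $s_n=\frac12t_nr_n$.

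**Definition 2.1** (see [16, 20]). For $z\in M$, set
$$T^2(M,z,w):=\{y\mid \exists t_n\downarrow0,\ \exists y_n\to y,\ z+t_nw+\tfrac12t_n^2y_n\in M\},$$
$$T''(M,z,w):=\{y\mid \exists (t_n,s_n)\text{ admissible},\ \exists y_n\to y,\ z+t_nw+s_ny_n\in M\}.$$
If $Y$ is ordered by a pointed closed convex cone $C$, the generalized asymptotic contingent epiderivative of $\Phi:X\rightrightarrows Y$ is
$$D_g''\Phi(x_0,y_0,u,v)(x):=\mathrm{Min}_C\{y\mid (x,y)\in T''(\operatorname{epi}\Phi,(x_0,y_0),(u,v))\}.$$
Here $\operatorname{epi}\Phi=\{(x,y)\mid y\in\Phi(x)+C\}$, and $\mathrm{Min}_C$ denotes the set of minimal elements.

**Definition 2.2.** A *tangent pair* of $M$ is a pair $(z,w)$ with $z\in M$ and $w\in T(M,z)$. It is *singular* if $T^2(M,z,w)=\emptyset$. It has *quadratic contact* if $d(z+tw,M)=O(t^2)$ as $t\downarrow0$.

A *solid cone* is a closed convex cone $D\ne Z$ with nonempty interior. Fix $e\in\operatorname{int}D$ and consider the Gerstewitz functional
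$$\varphi(z):=\min\{s\in\mathbb R\mid se-z\in D\}.$$
It is sublinear and Lipschitz, $\varphi(z+se)=\varphi(z)+s$, and $-D=\{\varphi\le0\}$. Hence $d(z,-D)$ and $\max\{\varphi(z),0\}$ agree up to constant factors.

The cone is *normal* if $(e-D)\cap(D-e)$ is bounded. Equivalently, $\max\{\varphi(z),\varphi(-z)\}$ is an equivalent norm. Normal cones are pointed. We denote the dual cone by $D^*$ and put $N(-D,z):=\{d^*\in D^*\mid\langle d^*,z\rangle=0\}$.

For a continuous convex function $f$, let
$$R_f(x,w,t):=f(x+tw)-f(x)-tf'(x;w),\qquad \Delta_f(x,y):=f(x+y)+f(x-y)-2f(x).$$
For $t\geq0$, the remainder $R_f(x,w,t)$ is nondecreasing in $t$, and $0\le R_f(x,w,t)\le\Delta_f(x,tw)$. The function $\Delta_f(x,\cdot)$ is convex and even.

**Proposition 2.3.** *Let $D\subseteq Z$ be a solid cone.*

(i) *A tangent pair $(z,w)$ of $-D$ is singular if and only if $d(z+tw,-D)/t^2\to\infty$ as $t\downarrow 0$.*

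(ii) *For $x,h\in Z$, the vectors $z=x-\varphi(x)e$ and $w=h-\varphi'(x;h)e$ form a tangent pair of $-D$, and $\varphi(z+tw)=R_\varphi(x,h,t)$.*

(iii) *Every tangent pair $(z,w)$ of $-D$ satisfies $\varphi(z+tw)\le R_\varphi(z,w,t)$ for small $t>0$.*

*Proof.* (i) If $d(z+t_nw,-D)\le ct_n^2$ with $t_n\downarrow0$, then $-\lambda e\in T^2(-D,z,w)$ for large $\lambda$. Conversely, any element of $T^2$ gives such a sequence.

(ii) The identity is immediate, and $R_\varphi(x,h,t)=o(t)$.

(iii) Either $\varphi(z)<0$, or $\varphi(z)=0$ and $\varphi'(z;w)\le0$. $\square$

We use the following known facts.

- **(F1)** [1] If the finite subsums of $\sum h_n$ are bounded and $\inf\|h_n\|>0$, then the space contains $c_0$. If $Z^*$ contains $c_0$, then $Z$ contains $\ell^1$.
- **(F2)** [17] A space is 2-smoothable if and only if $\mathbb E\|M_n\|^2\le c\sum_{k\le n}\mathbb E\|M_k-M_{k-1}\|^2$ for some $c$ and all finite dyadic martingales with $M_0=0$. Thus a space which is not 2-smoothable has a separable closed subspace which is not 2-smoothable.
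- **(F3)** [12, Thms. 8.47 and 21.6] An analytic family of subsets of $\mathbb N$ which is invariant under finite changes is meager or comeager in $2^{\mathbb N}$.

## 3. EMPTY SECOND-ORDER CONTINGENT SETS

In this section, $E$ is a Banach space and $f:E\to\mathbb R$ is a sublinear function with
$$\max\{f(x),f(-x)\}=\|x\|.\tag{3.1}$$
In particular, $f$ is 1-Lipschitz. If $D\subseteq Z$ is normal and solid, then after renorming (3.1) holds for the restriction of $\varphi$ to any closed subspace $E$.

### 3.1. Non-Asplund spaces

**Theorem 3.1.** *Let $D$ be a normal solid cone in a non-Asplund space $Z$. There is $z\in-D$ such that, for every positive function $\omega(t)=o(t)$, some $w\in T(-D,z)$ satisfies*
$$\lim_{t\downarrow0}\frac{d(z+tw,-D)}{\omega(t)}=\infty.$$
*In particular, $-D$ has a singular pair.*

*Proof.* Take a separable closed subspace $E$ with nonseparable dual. Let $f=\varphi|_E$ and $Q=\partial f(0)$. The set $Q$ is weak\* compact and metrizable, and it spans $E^*$ by (3.1). Let $Q_0\subseteq Q$ be countable and weak\* dense, and choose $g\in Q$ outside the closed span of $Q_0$. By the Hahn–Banach and Goldstine theorems, there is a bounded sequence $(h_n)$ with $g(h_n)\ge1$ and $v(h_n)\to0$ for all $v\in Q_0$.

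Let $H_k$ be the closed convex hull of $\{h_n\mid n\ge k\}$. Starting from $x_0=0$, choose $y_k\in H_k$ which minimizes $y\mapsto f(x_{k-1}+2^{1-k}y)$ on $H_k$ up to $4^{-k}$, and put $x_k=x_{k-1}+2^{-k}y_k$. Let $x=\lim x_k$ and $u_k=2^k(x-x_k)\in H_{k+1}$. Comparing $y_k$ with $u_{k-1}$ and using convexity, we get
$$2f(x_k)\le f(x_{k-1})+f(x)+4^{-k}.$$
Thus $m_k:=2^k(f(x)-f(x_k))$ satisfies $m_k\ge m_{k-1}-2^{-k-1}$. Since $m_0\ge g(x)\ge1$, we obtain
$$f'(x;-u_k)\le-m_k\le-\tfrac12,\qquad v(u_k)\to0\quad(v\in Q_0).\tag{3.2}$$

Given $\omega$, choose $t_k\downarrow0$ with $\omega(t)\le2^{-k}t/k$ for $t\le t_k$. We choose indices $n_k$ and functionals $v_k\in Q_0$ inductively. First take $n_k$ with $|v_j(u_{n_k})|\le\frac18$ for all $j<k$, and put $p_k=-\sum_{j\le k}2^{-j}u_{n_j}$. Then approximate an element of $\partial f(x)\subseteq Q$ attaining $f'(x;p_k)$, to obtain $v_k\in Q_0$ with
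$$v_k(x)\ge f(x)-2^{-k-3}t_{k+1},\qquad v_k(p_k)\ge f'(x;p_k)-2^{-k-3}.$$

Let $p=\lim p_k$. By (3.2) and sublinearity, $f'(x;p)\le f'(x;p_k)-2^{-k-1}$. On the other hand, $v_k(p)\ge f'(x;p_k)-2^{-k-2}$. Since $f\ge v_k$, for $t\in[t_{k+1},t_k]$ we have
$$R_f(x,p,t)\ge2^{-k-2}t-2^{-k-3}t_{k+1}\ge2^{-k-3}t\ge\tfrac k8\,\omega(t).$$
The point $x$ does not depend on $\omega$, so Proposition 2.3 completes the proof. $\square$

### 3.2. Spaces without $c_0$

We follow finitely many points at once, under a common translation.

**Definition 3.2.** A *frame* $\pi$ consists of a number $\delta>0$, a finite subset $L$ of the dual unit ball, and a nonempty finite family $(f_i,a_i,W_i)_{i\in I}$. Here $f_i$ is $f$ or $f(-\,\cdot)$, $a_i\in E$, and $W_i\subseteq E$ is a closed ball of positive radius. Put
$$|h|_\pi:=\max\big(\{|f_i(a_i+h)-f_i(a_i)|\}_{i\in I}\cup\{|\ell(h)|\}_{\ell\in L}\big),$$
$$U_\pi:=\{h\mid|h|_\pi\le\delta\},\qquad P_i:=a_i+U_\pi.$$
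We require $U_\pi$ to be bounded.

A frame $\pi'$ *refines* $\pi$ if every index $i'$ of $\pi'$ has a parent $i\in I$ with $f_{i'}=f_i$, $P_{i'}\subseteq P_i$ and $W_{i'}\subseteq W_i$.

An index $i$ is *smooth* if, for some $c$, $\Delta_{f_i}(x,y)\le c\|y\|^2$ for all $x\in P_i$ and $y\in E$.

The function $|\cdot|_\pi$ is 1-Lipschitz, and children of smooth indices are smooth. Frames exist: by (3.1), one can take both $f$ and $f(-\,\cdot)$ at the point $0$.

**Lemma 3.3.** *If all indices of some frame are smooth, then $E$ is 2-smoothable.*

*Proof.* Choose $\ell_i\in\partial f_i(a_i)$ and define the even convex function
$$\Psi(h):=\sum_{i\in I}\big(\Delta_{f_i}(a_i,h)+\ell_i(h)^2\big)+\sum_{\ell\in L}\ell(h)^2.$$
We have $0\le f_i(a_i+h)-f_i(a_i)-\ell_i(h)\le\Delta_{f_i}(a_i,h)$. Hence $K:=\{\Psi\le\varepsilon\}\subseteq U_\pi$ if $\varepsilon>0$ and $\varepsilon+\sqrt\varepsilon\le\delta$. So $K$ is the unit ball of an equivalent norm $|\cdot|$. For $h\in K$ we have $a_i\pm h\in P_i$, and therefore $\Delta_\Psi(h,y)\le c\|y\|^2$ for all $y$.

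Let $|h|=1$ and $g\in\partial\Psi(h)$. Then $g(h)\ge\varepsilon$, and $\|g\|$ is bounded independently of $h$. If $g(y_0)=0$, then $\Psi(h+y_0)\le\varepsilon+c\|y_0\|^2$. By convexity, $|h+y_0|\le1+c\|y_0\|^2/\varepsilon$.

Any $y$ can be written as $\lambda h+y_0$ with $g(y_0)=0$ and $|\lambda|+\|y_0\|\le c'\|y\|$. By homogeneity, $|h\pm y|\le1\pm\lambda+c''\|y\|^2$ for small $y$. Adding these two inequalities gives the required estimate. For the remaining $y$, it follows from the triangle inequality. $\square$

**Lemma 3.4.** *If $E$ does not contain $c_0$ and $\varepsilon>0$, then every frame has a refinement $\pi'$ with $\|h\|\le\varepsilon$ on $U_{\pi'}$.*

*Proof.* Start from the given frame $\pi_1$, and suppose that $\pi_n$, with tolerance $\delta_n$, has been defined. If $|h|_{\pi_n}\le\delta_n/2$ implies $\|h\|\le\varepsilon$, halve $\delta_n$ and stop.

Otherwise take $h_n$ with $|h_n|_{\pi_n}\le\delta_n/2$ and $\|h_n\|>\varepsilon$. Form $\pi_{n+1}$ by halving $\delta_n$ and adding the triple $(f_i,a_i+h_n,W_i)$ for each $i$. If $h\in U_{\pi_{n+1}}$, then both $h$ and $h_n+h$ lie in $U_{\pi_n}$. Thus $\pi_{n+1}$ refines $\pi_n$.

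If the process never stops, all finite subsums of $\sum h_n$ lie in the bounded set $U_{\pi_1}$. This contradicts (F1). $\square$

The next lemma produces large remainders on a whole prescribed block of step sizes.

**Lemma 3.5.** *Let $\pi$ be a frame and $N>0$. Let $(\mathcal T_n)$ be nonempty finite subsets of $(0,\infty)$ with $\max\mathcal T_n\to0$. For every sufficiently large $n$, there is a refinement of $\pi$ in which each index $i$ is either smooth or has a sign $\sigma_i\in\{-1,1\}$ such that*
$$R_{f_i}(x,\sigma_iw,t)\ge Nt^2\qquad(x\in P_i,\ w\in W_i,\ t\in\mathcal T_n).\tag{3.3}$$

*Proof.* Put $\gamma=\delta/(|I|+2)$ and $\eta=\gamma/4$. Say that $i\in I$ is *marked at* $h\in E$ if there are $x\in E$, $w\in\operatorname{int}W_i$ and $\tau>0$ such that
$$\|x\pm\tau w-a_i-h\|<\eta\quad\text{and}\quad\Delta_{f_i}(x,\tau w)>2N\tau^2.\tag{3.4}$$
Let $m\in\{0,\dots,|I|\}$ be the largest integer for which some $k\in E$ with $|k|_\pi\le m\gamma$ has at least $m$ marked indices. Fix such a $k$, and a set $J$ of $m$ indices marked at $k$.

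*Step 1: two points for each $i\in J$.* Take $x,w_i,\tau$ as in (3.4) with $h=k$, and take $N'>N$ for which (3.4) remains true. Choose $c$ so that $s\mapsto f_i(x+sw_i)-cs-N's^2$ has equal values at $\pm\tau$. Its value at $0$ is smaller, so it attains its minimum over $[-\tau,\tau]$ at an interior point $s_0$. With $x_i=x+s_0w_i$ and $\rho_i=\tau-|s_0|$, this gives
$$q_i(s):=f_i(x_i+sw_i)-f_i(x_i)-(c+2N's_0)s\ge N's^2\qquad(|s|\le\rho_i).$$

Let $n$ be so large that $\max\mathcal T_n<\rho_i/2$ for all $i\in J$. Since $q_i$ is continuous, vanishes at $0$ and is positive nearby, there are arbitrarily small numbers $\beta_i^-<0<\beta_i^+$ with $q_i(\beta_i^-)=q_i(\beta_i^+)$. Take them in $(-\rho_i/2,\rho_i/2)$ and so small that
$$q_i(\beta\pm t)-q_i(\beta)>Nt^2\qquad(\beta\in\{\beta_i^-,\beta_i^+\},\ t\in\mathcal T_n).\tag{3.5}$$
Put $b_i^\pm=x_i+\beta_i^\pm w_i$. These points, and the points $b_i^-\pm tw_i$ for $t\in\mathcal T_n$, are at distance less than $\eta$ from $a_i+k$.

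*Step 2: the new frame.* Let $0<\delta'\le\gamma/2$ be small. For $i\notin J$, take the triple $(f_i,a_i+k,W_i)$. For $i\in J$, take the two triples $(f_i,b_i^\pm,W_i')$, where $W_i'\subseteq W_i$ is the ball of center $w_i$ and radius $\delta'$. Enlarge $L$ by one subgradient of $f_i$ at each of the points $b_i^-\pm tw_i$ and $b_i^+\pm tw_i$, for $i\in J$ and $t\in\mathcal T_n$. With tolerance $\delta'$, this defines $\pi'$.

For $h\in U_{\pi'}$, the Lipschitz property gives
$$|k+h|_\pi\le m\gamma+\delta'+2\eta\le(m+1)\gamma.\tag{3.6}$$
Hence $k+h+y\in U_\pi$ whenever $\|y\|\le\eta$. So $\pi'$ is a frame refining $\pi$.

*Step 3: children of $i\in J$.* Let $h\in U_{\pi'}$, $w\in W_i'$ and $t\in\mathcal T_n$. Write $b=b_i^-$ and $\lambda=\beta_i^+-\beta_i^-$. By convexity,
$$R_{f_i}(b+h,w,t)\ge f_i(b+h+tw)-f_i(b+h)-\frac t\lambda\big(f_i(b+h+\lambda w)-f_i(b+h)\big).$$
The added subgradients give $f_i(b+h\pm tw_i)\ge f_i(b\pm tw_i)-\delta'$. Under translation by $h$, the values of $f_i$ at $b$ and at $b+\lambda w_i=b_i^+$ change by at most $\delta'$. Using $q_i(\beta_i^-)=q_i(\beta_i^+)$, we obtain
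$$R_{f_i}(b+h,w,t)\ge q_i(\beta_i^-+t)-q_i(\beta_i^-)-(2+2t+2t/\lambda)\delta'.$$
For small $\delta'$, (3.5) now yields (3.3) for the child $b_i^-$ with sign $+1$. The same argument applies to $b_i^+$ with sign $-1$.

By (3.5) again, $\Delta_{f_i}(b+h,tw_i)\ge\Delta_{f_i}(b,tw_i)-4\delta'>2Nt^2$ for small $\delta'$. Thus every $i\in J$ is marked at $k+h$, for every $h\in U_{\pi'}$.

*Step 4: children of $i\notin J$.* Let $h\in U_{\pi'}$ and $x=a_i+k+h$. By Step 3, (3.6) and the maximality of $m$, the index $i$ is not marked at $k+h$. Let $W_i$ have center $w_0$ and radius $r$. For $y\ne0$, put $\tau=4\|y\|/r$, so that $w_0+2y/\tau\in\operatorname{int}W_i$. If $\tau(\|w_0\|+r)<\eta$, then
$$\Delta_{f_i}(x,y)\le\tfrac12\Delta_{f_i}(x,\tau w_0+2y)+\tfrac12\Delta_{f_i}(x,\tau w_0)\le2N\tau^2=32N\|y\|^2/r^2.$$
The remaining $y$ are bounded away from $0$, and for them we use $\Delta_{f_i}(x,y)\le2\|y\|$. Hence the child of $i$ is smooth. $\square$

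Let $\mathcal B_f$ be the family of all $A\subseteq\mathbb N$ for which there are $x,w\in E$ such that
$$\{j\in A\mid 4^jR_f(x,w,2^{-j})\le M\}\ \text{ is finite for every }M\in\mathbb N.\tag{3.7}$$

**Proposition 3.6.** *If $E$ is separable, does not contain $c_0$ and is not 2-smoothable, then $\mathcal B_f$ is comeager in $2^{\mathbb N}$.*

*Proof.* Let $(I_n)$ be a partition of $\mathbb N$ into consecutive nonempty finite intervals. We claim that some member of $\mathcal B_f$ contains infinitely many $I_n$.

Put $\mathcal T_n=\{2^{-j}\mid j\in I_n\}$ and start from any frame. At stage $\nu=1,2,\dots$, apply Lemma 3.4 and shrink the balls, so that all $P_i$ and $W_i$ have diameter at most $1/\nu$. Then apply Lemma 3.5 with $N=\nu$ and an index $n_\nu$ larger than those used before. Call the resulting frame $\pi_\nu$.

By Lemma 3.3, every $\pi_\nu$ has a nonsmooth index. Parents of nonsmooth indices are nonsmooth. König's lemma therefore gives an infinite branch of nonsmooth indices. Along it, the nested closed sets $P_i$ and $W_i$ shrink to points $x$ and $w$, and the function $f_i$ is constant. One sign $\sigma$ occurs in (3.3) for infinitely many $\nu$. For these $\nu$,
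$$4^jR_{f_i}(x,\sigma w,2^{-j})\ge\nu\qquad(j\in I_{n_\nu}).$$
If $f_i=f(-\,\cdot)$, replace $(x,\sigma w)$ by its negative. This proves the claim.

Condition (3.7) is Borel in $(A,x,w)$, since $f'$ is upper semicontinuous. So $\mathcal B_f$ is analytic. It is also invariant under finite changes and closed under taking subsets. By (F3), it suffices to show that it is not meager.

Suppose that $\mathcal B_f\subseteq\bigcup_n\mathcal F_n$, where the $\mathcal F_n$ are closed, nowhere dense and increasing. Choose consecutive nonempty intervals $I_n$ and sets $A_n\subseteq I_n$ such that $A\cap I_n=A_n$ implies $A\notin\mathcal F_n$. To do so, consider in turn the finitely many possible traces of $A$ on the preceding intervals. For each of them, prolong the prescribed pattern until the resulting cylinder misses $\mathcal F_n$.

By the claim, $\bigcup_{n\in S}I_n\in\mathcal B_f$ for some infinite $S$. Then $\bigcup_{n\in S}A_n$ belongs to $\mathcal B_f$ and to no $\mathcal F_n$, a contradiction. $\square$

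**Theorem 3.7.** *For $i=1,2$, let $Z_i$ have a closed subspace which does not contain $c_0$ and is not 2-smoothable, and let $D_i\subseteq Z_i$ be a normal solid cone. Then $-(D_1\times D_2)$ has a singular pair.*

*Proof.* By (F2), we may take the subspaces $E_i$ separable. Let $g_i$ be the restriction to $E_i$ of the Gerstewitz functional of $D_i$. By Proposition 3.6, both $\mathcal B_{g_1}$ and $\mathcal B_{g_2}$ are comeager. Complementation is a homeomorphism of $2^{\mathbb N}$, so there is $A\in\mathcal B_{g_1}$ with $\mathbb N\setminus A\in\mathcal B_{g_2}$. For the corresponding $x_i,h_i\in E_i$,
$$4^j\max_{i=1,2}R_{g_i}(x_i,h_i,2^{-j})\to\infty.$$
The remainders are nondecreasing in $t$, so $\max_iR_{g_i}(x_i,h_i,t)/t^2\to\infty$ as $t\downarrow0$.

Proposition 2.3(ii) gives tangent pairs $(z_i,w_i)$ of $-D_i$ with $\max_id(z_i+tw_i,-D_i)/t^2\to\infty$. By convexity, $((z_1,z_2),(w_1,w_2))$ is a tangent pair of the product. It is singular by Proposition 2.3(i). $\square$

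**Remark 3.8.** The same proof, applied to $f=\|\cdot\|$, gives a renorming theorem. A space without $c_0$ is 2-smoothable as soon as
$$\liminf_{t\downarrow0}\ t^{-2}\big(R_{\|\cdot\|}(x_1,h_1,t)+R_{\|\cdot\|}(x_2,h_2,t)\big)<\infty\quad\text{for all }x_1,h_1,x_2,h_2.$$
For norms, this contains the two results of [5, 6] quoted in the introduction. It needs no differentiability, no Radon–Nikodým property and no estimate at all small step sizes.

## 4. SECOND-ORDER KKT MULTIPLIERS

Let $C\subseteq Y$ and $D\subseteq Z$ be pointed solid cones. For $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$, consider
$$\text{(P)}\qquad \mathrm{Min}_C\,F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset.$$
A pair $(x_0,y_0)$ with $x_0$ feasible and $y_0\in F(x_0)$ is a *local weak minimizer* if $F(x)\cap(y_0-\operatorname{int}C)=\emptyset$ for all feasible $x$ near $x_0$.

Write $(F,G)(x)=F(x)\times G(x)$, ordered by $C\times D$. Given $z_0\in G(x_0)\cap(-D)$, a triple $(u,v,w)$ is *critical* if it belongs to $T(\operatorname{epi}(F,G),(x_0,y_0,z_0))$, $v\in-\operatorname{bd}C$ and $w\in T(-D,z_0)$. Put
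$$\mathcal E:=D_g''(F,G)(x_0,(y_0,z_0),u,(v,w))(X).$$

We say that the *asymptotic KKT rule holds* at a tangent pair $(z_0,w)$ of $-D$ if the following is true for all $X,Y,C,F,G$. Whenever $(x_0,y_0)$ is a local weak minimizer, $z_0\in G(x_0)$, $(u,v,w)$ is critical and $\mathcal E$ is nonempty and convex, there is a nonzero $(c^*,d^*)\in C^*\times N(-D,z_0)$ with
$$\langle c^*,v\rangle=\langle d^*,w\rangle=0,\qquad\langle c^*,y\rangle+\langle d^*,z\rangle\ge0\quad\text{for all }(y,z)\in\mathcal E.$$
This is the rule stated in [20, Thm. 4.2].

**Theorem 4.1.** *Let $D$ be a pointed solid cone. The asymptotic KKT rule holds at a tangent pair $(z_0,w)$ of $-D$ if and only if this pair has quadratic contact.*

*Proof. Sufficiency.* We follow the separation argument of [20]. Consider the open convex cone
$$\mathcal K:=(-\operatorname{int}C-\mathbb R_+v)\times(-\operatorname{int}D-\mathbb R_+z_0-\mathbb R_+w).$$
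Suppose that $(y,z)\in\mathcal E\cap\mathcal K$. Write $y=-c-\mu v$ and $z=-d-\alpha z_0-\beta w$, with $c,d$ interior and $\mu,\alpha,\beta\ge0$. There are admissible $(t_n,s_n)$ and points $x_n\to x_0$ with
$$(y_0,z_0)+t_n(v,w)+s_n\big((y,z)+o(1)\big)\in(F,G)(x_n)+C\times D.$$
The first component is $y_0+(t_n-\mu s_n)v-s_n(c+o(1))$. It lies in $y_0-\operatorname{int}C$ for large $n$.

The second component is $(1-\alpha s_n)(z_0+t_n'w)-s_n(d+o(1))$, where $t_n'/t_n\to1$. It lies in $-D$ for large $n$, because $d(z_0+t_n'w,-D)=O(t_n^2)=o(s_n)$. This contradicts weak minimality.

Hence some nonzero $(c^*,d^*)$ is nonnegative on $\mathcal E$ and nonpositive on $\mathcal K$. The latter gives $c^*\in C^*$, $d^*\in D^*$ and $\langle c^*,v\rangle,\langle d^*,z_0\rangle,\langle d^*,w\rangle\ge0$. These three numbers vanish, since $v\in-C$, $z_0\in-D$ and $w\in T(-D,z_0)$.

*Necessity.* Suppose that quadratic contact fails, and put $a(t)=\varphi(z_0+tw)$ for $t\ge0$. Then $a(\tau_n)/\tau_n^2\to\infty$ for some $\tau_n\downarrow0$. By convexity and tangency, $a(0)=0$ and $0\le a(t)=o(t)$.

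Also $z_0\ne0$, since $T(-D,0)=-D$. By pointedness $z_0\notin D$, so $e+Mz_0\notin D$ for some $M>0$. Put $b=-e-Mz_0$. Then $b\notin-D$. Moreover $b\notin D$, since otherwise $z_0\in-\operatorname{int}D$.

Take $X=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R_+$ and
$$F(\sigma,\xi)=-\xi,\qquad G(\sigma,\xi)=\frac{z_0+|\sigma|w-a(|\sigma|)e}{1+Ma(|\sigma|)}+\xi e.$$
Since $\varphi(G(\sigma,\xi))=\xi$, the origin is a global minimizer. With $\tilde a=a/(1+Ma)$, we have
$$G(\sigma,\xi)=z_0+\sigma w+\xi e+\tilde a(\sigma)(b-M\sigma w)\qquad(\sigma\ge0).\tag{4.1}$$
Thus $((1,0),0,w)$ is critical. We claim that, in this direction, the fiber of $T''(\operatorname{epi}(F,G))$ over $(\sigma,\xi)$ is
$$[-\xi,\infty)\times(\sigma w+\xi e+\mathbb R_+b+D).\tag{4.2}$$

Indeed, by (4.1), any $(y,z)$ in the fiber satisfies $y\ge-\xi$ and
$$z-\sigma w-\xi e+o(1)-\theta_n(b+o(1))\in D$$
for some $\theta_n\ge0$. The sequence $(\theta_n)$ is bounded because $b\notin-D$. This proves one inclusion. Conversely, given $\theta>0$, the sequences $s_n=\tilde a(\tau_n)/\theta$ and $t_n=\tau_n-\sigma s_n$ are admissible and produce the vector $\sigma w+\xi e+\theta b$. Since $T''$ is closed, (4.2) follows.

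As $\pm b\notin D$ and $D$ is pointed, the minimal elements of (4.2) are exactly the points $(-\xi,\sigma w+\xi e+\theta b)$ with $\theta\ge0$. So $\mathcal E$ is convex and contains $(0,b)$ and $(-1,e)$. A multiplier would satisfy $0\le\langle d^*,b\rangle=-\langle d^*,e\rangle$, whence $d^*=0$. Testing $(-1,e)$ then gives $c^*=0$. $\square$

**Example 4.2.** Let $1<p<2$ and $D=\{z\in\mathbb R^3\mid z_3\ge(|z_1|^p+|z_2|^p)^{1/p}\}$. For $e=(0,0,1)$, $z_0=(1,0,-1)$ and $w=(0,1,0)$, we have $a(t)\sim t^p/p$. Hence the rule fails.

In the problem constructed above, $F$ is linear, and the Kurcyusz–Robinson–Zowe condition of [20] holds because $\mathbb Re+D=Z$. So the example applies to [20, Thm. 4.3] as well. The proofs in [20] use nonemptiness of the asymptotic adjacent cone of $-D$, which fails at such a pair.

Nonemptiness of second-order contingent sets is strictly weaker than quadratic contact, even when it is required for all powers of the cone.

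**Example 4.3.** Let $\varepsilon_k=2^{-3^k}$ and $a(s)=\sum_{k\ge1}\varepsilon_k\max\{s-\varepsilon_k^2,0\}$. Let $-D\subseteq\mathbb R^3$ be the cone generated by
$$\{(s,\xi,1)\mid|s|\le1,\ a(s)\le\xi\le1\}.$$
Tangent rays initially stay in $-D$, except at points $(0,0,\lambda)$ with $\lambda>0$. At those points $d(z+tw,-D)\le c\,a(ct)$ for small $t$, where $c$ depends on the pair.

For $t_k=\varepsilon_k^{5/2}$ and large $k$, we have $a(ct_k)\le2c\varepsilon_k^3t_k=o(t_k^2)$. Hence no finite power of $-D$ has a singular pair. However, $a(2\varepsilon_k^2)\ge\varepsilon_k^3$, so $((0,0,1),(1,0,0))$ does not have quadratic contact.

We next give the meaning of singular pairs for optimization, independently of any particular formula for the envelope term.

**Definition 4.4.** A solid cone $K$ has *finite envelopes* if the following holds. Let $G$ be a $C^2$ map on a Banach space $X$, with $G(x_0)\in-K$ and $G(x_0)+G'(x_0)\bar x\in-\operatorname{int}K$ for some $\bar x$. Let $u\in X$ and $\ell\in X^*$ satisfy $G'(x_0)u\in T(-K,G(x_0))$ and $\ell(u)=0$. Then $F''(x_0)(u,u)$ is bounded below as $F$ ranges over the real $C^2$ functions with $F'(x_0)=\ell$ that have a local minimum on $G^{-1}(-K)$ at $x_0$.

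When this fails, no valid necessary condition can bound the Hessian of the objective from below in the critical direction $u$.

**Proposition 4.5.** *Let $D$ be a solid cone. Then $K=D\times\mathbb R_+$ has finite envelopes if and only if $-D$ has no singular pair. A failure can always be realized with $X=\mathbb R^2$ and $G$ affine.*

*Proof.* Suppose that $-D$ has no singular pair. Then neither has $-K$. Put $z=G(x_0)$ and $w=G'(x_0)u$, and take $t_n\downarrow0$ with $d(z+t_nw,-K)=O(t_n^2)$. For $\lambda_n=Mt_n^2$ and $x_n=x_0+(1-\lambda_n)t_nu+\lambda_n\bar x$, we have
$$G(x_n)=(1-\lambda_n)(z+t_nw)+\lambda_n(z+G'(x_0)\bar x)+\tfrac12t_n^2G''(x_0)(u,u)+o(t_n^2).$$
If $M$ is large, then $x_n$ is feasible for large $n$. Local minimality gives $F''(x_0)(u,u)\ge-2M\ell(\bar x)$, and $M$ does not depend on $F$.

Conversely, let $(z,w)$ be singular. Then $a(s)=\varphi(z+sw)$ satisfies $a(0)=0$ and $a(s)/s^2\to\infty$ as $s\downarrow0$. Put
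$$G(s,\xi)=(z+sw-\xi e,\,-s),\qquad x_0=0,\qquad u=(1,0),\qquad\ell(s,\xi)=\xi.$$
The hypotheses of Definition 4.4 hold with $\bar x=(1,\xi)$ for large $\xi$. The feasible set is $\{s\ge0,\ \xi\ge a(s)\}$. On it, $\xi-\rho s^2$ has a strict local minimum at $0$ for every $\rho>0$. $\square$

**Theorem 4.6.** *For a Banach space $Z$ not containing $c_0$, the following are equivalent.*

(i) *$Z$ is 2-smoothable.*

(ii) *For some normal solid cone $D\subseteq Z$, the asymptotic KKT rule holds at every tangent pair of $-D$.*

(iii) *For some normal solid cone $D\subseteq Z$, the cone $-(D\times D)$ has no singular pair.*

(iv) *For some normal solid cone $D\subseteq Z$, the cone $D\times D\times\mathbb R_+$ has finite envelopes.*

*In an arbitrary Banach space, each of* (ii)–(iv) *implies that the space is Asplund and that all its closed subspaces not containing $c_0$ are 2-smoothable.*

*Proof.* Assume (i). Write $Z=\mathbb Re\oplus H$, where $H$ is a closed hyperplane carrying an equivalent norm $|\cdot|$ with modulus of smoothness of power type 2. The cone
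$$D=\{se+h\mid s\ge|h|\}\tag{4.3}$$
is normal and solid, with $\varphi(se+h)=s+|h|$. The remainder of $|\cdot|$ vanishes at $h=0$ and is $O(t^2)$ elsewhere. By Proposition 2.3(iii), all tangent pairs have quadratic contact. Theorem 4.1 gives (ii).

If (ii) holds, Theorem 4.1 gives quadratic contact for $-D$, and hence for $-(D\times D)$. So (iii) follows from Proposition 2.3(i). Conditions (iii) and (iv) are equivalent by Proposition 4.5.

Finally, (iii) excludes singular pairs of $-D$ as well. Theorems 3.1 and 3.7 then give the last assertion, which includes (iii)$\Rightarrow$(i). $\square$

**Example 4.7.** (a) Conditions (ii)–(iv) hold in $L^p[0,1]$ exactly when $2\le p<\infty$. They fail in $C[0,1]$. They also fail in reflexive spaces that are not superreflexive, such as $(\sum_n\ell^1_n)_{\ell^2}$. In each failing case, whichever normal solid cone is used, two affine generalized inequalities in two variables and one sign constraint produce an infinite envelope-like effect.

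(b) The exclusion of $c_0$ cannot be dropped. For $x,h\in c_0$, the function $t\mapsto\|x+th\|_\infty$ is affine for small $t\ge0$. So (4.3), with $H=c_0$, satisfies (ii)–(iv) in a nonreflexive space.

## 5. AN APPLICATION TO DUALITY

Dual problems contain the constraint $d^*\in D^*$. If second-order conditions are to be informative over both $D$ and $D^*$, the space is determined up to isomorphism type as a Hilbert space, and no hypothesis on $c_0$ is needed.

**Theorem 5.1.** *A Banach space $Z$ is isomorphic to a Hilbert space if and only if it has a solid cone $D$ with solid dual cone $D^*$ such that neither $-(D\times D)$ nor $-(D^*\times D^*)$ has a singular pair.*

*Proof.* In a Hilbert space, take (4.3) with $\|e\|=1$ and $H=e^\perp$. This cone is self-dual, and all its tangent pairs have quadratic contact.

Conversely, let $e^*\in\operatorname{int}D^*$. Then $\langle e^*,z\rangle\ge c\|z\|$ on $D$ for some $c>0$, so $D$ is normal. In the same way, an interior point of $D$ shows that $D^*$ is normal. By Theorem 4.6, both $Z$ and $Z^*$ are Asplund, so neither contains $\ell^1$.

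By (F1), $Z^*$ does not contain $c_0$. If $Z$ contained $c_0$, then $\ell^1$ would be a quotient of $Z^*$, and hence a subspace of $Z^*$ by the lifting property of $\ell^1$. So $Z$ does not contain $c_0$ either.

Theorem 4.6 now shows that $Z$ and $Z^*$ are 2-smoothable. Both therefore have type 2, so $Z$ has type 2 and cotype 2. By Kwapień's theorem [14], such a space is isomorphic to a Hilbert space. $\square$

## REFERENCES

[1] C. Bessaga and A. Pełczyński, On bases and unconditional convergence of series in Banach spaces. *Studia Math.* **17** (1958) 151–164.

[2] J.F. Bonnans, R. Cominetti and A. Shapiro, Second order optimality conditions based on parabolic second order tangent sets. *SIAM J. Optim.* **9** (1999) 466–492.

[3] C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional. *SIAM J. Optim.* **28** (2018) 2097–2130.

[4] R. Cominetti, Metric regularity, tangent sets, and second-order optimality conditions. *Appl. Math. Optim.* **21** (1990) 265–287.

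[5] R. Deville, G. Godefroy and V. Zizler, Smooth bump functions and geometry of Banach spaces. *Mathematika* **40** (1993) 305–321.

[6] M. Fabian, J.H.M. Whitfield and V. Zizler, Norms with locally Lipschitzian derivatives. *Israel J. Math.* **44** (1983) 262–276.

[7] H. Gfrerer, J.J. Ye and J. Zhou, Second-order optimality conditions for nonconvex set-constrained optimization problems. *Math. Oper. Res.* **47** (2022) 2344–2365.

[8] G. Godefroy, Boundaries of a convex set and interpolation sets. *Math. Ann.* **277** (1987) 173–184.

[9] G. Godefroy, V. Montesinos and V. Zizler, Strong subdifferentiability of norms and geometry of Banach spaces. *Comment. Math. Univ. Carolin.* **36** (1995) 493–502.

[10] J. Jahn, A.A. Khan and P. Zeilinger, Second-order optimality conditions in set optimization. *J. Optim. Theory Appl.* **125** (2005) 331–347.

[11] H. Kawasaki, An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. *Math. Program.* **41** (1988) 73–96.

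[12] A.S. Kechris, Classical Descriptive Set Theory. Springer, New York (1995).

[13] A.A. Khan and C. Tammer, Second-order optimality conditions in set-valued optimization via asymptotic derivatives. *Optimization* **62** (2013) 743–758.

[14] S. Kwapień, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.* **44** (1972) 583–595.

[15] W. Ouyang, J.J. Ye and B. Zhang, New second-order optimality conditions for directional optimality of a general set-constrained optimization problem. arXiv:2404.17696 (2024).

[16] J.P. Penot, Second-order conditions for optimization problems with constraints. *SIAM J. Control Optim.* **37** (1999) 303–318.

[17] G. Pisier, Martingales with values in uniformly convex spaces. *Israel J. Math.* **20** (1975) 326–350.

[18] S. Simons, A convergence theorem with boundary. *Pacific J. Math.* **40** (1972) 703–708.

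[19] M. Talagrand, Compacts de fonctions mesurables et filtres non mesurables. *Studia Math.* **67** (1980) 13–43.

[20] N.M. Tung, Second-order efficient optimality conditions for set-valued vector optimization in terms of asymptotic contingent epiderivatives. *RAIRO Oper. Res.* **55** (2021) 841–860.
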